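# ON THE CONVERGENCE OF GRADIENT PROJECTION ON THE ℓ₁ CONE: A μ-INDEPENDENT LINEAR RATE FOR LEAST SQUARES WITHOUT CONTINUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage can need on the order of $1/\mu$ iterations to minimize $\frac12\|Ax-b\|^2+\mu\|x\|_1$, so it is usually run with continuation in $\mu$. We show that one extra scalar variable can replace continuation. Apply gradient projection, from the origin, to $\frac12\|Ax-b\|^2+\mu\xi$ on the cone $\|x\|_1\le\xi$, with the step in $\xi$ scaled by a constant $\beta$. For every matrix $A$, and every $\beta$ below a threshold depending on $A$, the method converges linearly from the first iteration at a rate independent of $b$ and of $\mu\ge0$. For $\mu=0$ the objective has no regularization term, yet the limit is exactly a least squares solution of minimal $\ell_1$-norm. The rate persists under a nonmonotone line search and subspace optimization. It extends to any norm and any smooth convex loss, given quadratic growth inside the optimal ball. If $A$ is sufficiently incoherent relative to its restricted condition number, $\beta=1$ suffices for stable recovery. In particular, for Gaussian matrices of proportional dimensions, the unscaled iteration recovers a sparse signal with arbitrary amplitudes, with high probability, everywhere strictly inside the Donoho–Tanner recovery region.

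**Key words.** $\ell_1$-minimization, basis pursuit, gradient projection, shrinkage, continuation, implicit regularization

**AMS subject classifications.** 65K05, 90C25, 90C06, 94A12

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ \psi_\mu(x):=f(x)+\mu R(x),\tag{1.1}$$

where $\mu\ge0$, $R$ is a norm, and $f$ is convex with an $L$-Lipschitz gradient. The main case is $R=\|\cdot\|_1$ and $f(x)=\frac12\|Ax-b\|^2$, where $A\in\mathbb R^{m\times n}$ and $\|\cdot\|$ is the Euclidean norm. We write $X^*$ for the set of minimizers of $\psi_\mu$ on which $R$ is smallest. Thus $\mu=0$ includes basis pursuit.

Wen, Yin, Zhang and Goldfarb [19] analyzed an active set method built on shrinkage. Their starting point is that shrinkage resembles gradient projection for the reformulation

$$\min\ F(x,\xi):=f(x)+\mu\xi\quad\text{subject to}\quad(x,\xi)\in\Omega:=\{(x,\xi):R(x)\le\xi\}.\tag{1.2}$$

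They obtain an eventual R-linear rate for the shrinkage stage. Neither this rate nor the global rate in [6] is uniform in $\mu$, and Proposition 2.2 recalls why no such rate can be. In practice one solves (1.1) for a decreasing sequence of parameters [11, 19].

Xiao and Zhang [21] proved a geometric rate for this continuation strategy under a restricted eigenvalue condition; see also [14]. Other remedies also use an outer loop, over restarts [16] or over the radius of an $\ell_1$-ball [2, 4, 5]. Daubechies, Fornasier and Loris [9] observed that shrinkage overshoots the optimal $\ell_1$-norm, and they suggested projecting onto slowly growing balls.

The known single-loop alternatives have other limitations. Projected gradient reaches the recovery threshold for Gaussian measurements if it is given the exact norm of the unknown signal [15]. The linear rate for linearized Bregman in [13] depends on the smallest nonzero entry of the solution. Overparameterized gradient descent selects the $\ell_1$ minimizer in the limit of vanishing initialization [20].

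Here we run gradient projection on (1.2) itself. Each step is a shrinkage whose threshold is set by the projection, a fact used for denoising in [7]. Started at the origin, this method behaves very differently from shrinkage. We prove three things.

First, for every matrix $A$ and every sufficiently small fixed scaling $\beta$ of the step in $\xi$, the convergence is linear with constants independent of $b$ and $\mu\ge0$ (Theorem 4.7). No sparsity, uniqueness, nondegeneracy or restricted eigenvalue condition is needed. To our knowledge, this is the first such result for a fixed iteration with no schedule, restart or inner stopping test. It follows from a theorem for general $f$ and $R$ under quadratic growth (Theorem 4.5).

Second, the unscaled method stably recovers sparse signals when $A$ is sufficiently incoherent and the usual descent cone condition holds (Theorem 4.11). For Gaussian matrices with $m$ proportional to $n$, it attains the Donoho–Tanner curve with nothing to tune (Corollary 4.13).

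Third, for $\mu=0$, an adaptive update of $\xi$ matches the iteration bound of projected gradient with the signal's norm known, up to a constant factor and an additive logarithm (Theorem 4.12). This variant needs a lower bound on a restricted singular value.

Section 2 collects properties of the projection step, and section 3 states the algorithm. Subsection 4.1 contains the key estimate, which keeps $\xi$ below its optimal value. Subsections 4.2–4.4 prove the three results, and subsection 4.5 applies them to Gaussian matrices.

## 2. Properties of the cone projection

Fix $\beta>0$. For $z=(x,\xi)$ put $\|z\|_\beta^2:=\|x\|^2+\xi^2/\beta$, so that $\beta=1$ is the Euclidean metric. Given $z\in\Omega$ and $\lambda>0$, let

$$z^+=(x^+,\xi^+):=\arg\min_{y\in\Omega}\ \nabla F(z)^\top(y-z)+\frac1{2\lambda}\|y-z\|_\beta^2.\tag{2.1}$$

We write

$$g:=\nabla f(x),\qquad d:=z^+-z,\qquad\delta:=\xi^+-\xi,\qquad\Delta:=\nabla F(z)^\top d.$$

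The shrinkage operator is $\mathcal S(y,t)_i:=\operatorname{sgn}(y_i)\max\{|y_i|-t,0\}$.

**LEMMA 2.1.** *The following hold, where $R=\|\cdot\|_1$ in* **P1** *and* **P2**.

**P1.** *The function $\phi(t):=\|\mathcal S(x-\lambda g,\lambda t)\|_1-\xi-\beta\lambda(t-\mu)$ is strictly decreasing for $t\ge0$. Let $\nu$ be its root if $\phi(0)>0$, and let $\nu=0$ otherwise. Then*

$$x^+=\mathcal S(x-\lambda g,\lambda\nu),\qquad\xi^+=\xi+\beta\lambda(\nu-\mu).\tag{2.2}$$

**P2.** *If $\phi(t)\ge0$ for some $t>0$, then $\nu\ge t$ and $\xi^+=\|x^+\|_1$.*

**P3.** $-\Delta\ge\|d\|_\beta^2/\lambda$.

**P4.** *For all $y\in\Omega$ and $t\in[0,1]$,*

$$-\Delta\ge\frac{\|d\|_\beta^2}{2\lambda}+t\big(F(z)-F(y)\big)-\frac{t^2\|y-z\|_\beta^2}{2\lambda}.$$

The proof is in Appendix A. Since $\phi$ is piecewise linear, a step costs one gradient and one sort. By (2.2) the threshold is $\nu=\mu+\delta/(\beta\lambda)$. It exceeds $\mu$ while the radius $\xi$ grows, and it returns to $\mu$ as the radius settles.

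For comparison, we record the elementary reason why a fixed threshold is slow.

**PROPOSITION 2.2.** *Let $f(x)=\frac12\|Ax-b\|^2$ and $x^0=0$. Suppose that*

$$x^{k+1}=x^k+\alpha_k\big(\mathcal S(x^k-\lambda_kg^k,\lambda_k\mu)-x^k\big),\qquad0<\alpha_k\le1,\quad0<\lambda_k\le\lambda_M.$$

*If $\Pi$ is the orthogonal projector onto $\ker A$, then $\|\Pi x^k\|\le k\lambda_M\mu\sqrt n$.*

*Proof.* We have $\Pi g^k=0$, and shrinkage moves each component by at most $\lambda_k\mu$. □

As $\mu\downarrow0$, the solutions of (1.1) accumulate only at least squares solutions of minimal $\ell_1$-norm. Unless one of these lies in the range of $A^\top$, shrinkage therefore needs at least a constant times $1/\mu$ steps to reach a sufficiently small fixed accuracy.

## 3. A two-stage algorithm on the cone

Algorithm 1 applies the two stages of [19] to (1.2). The line search is that of Zhang and Hager [22].

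> **Algorithm 1: Cone gradient projection (CGP)**
>
> Choose $\beta>0$, $0<\lambda_m\le\lambda_M$, $\zeta\in(0,\frac12]$ and $\eta\in[0,1)$. Set $z^0=0$, $C_0=F(z^0)$ and $Q_0=1$.
>
> **for** $k=0,1,\dots$ **do**
>
> **GP** Choose any $\lambda_k\in[\lambda_m,\lambda_M]$, and compute $z^{k+},d^k,\delta_k,\Delta_k$ from (2.1).
> Take the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ with $F(z^k+\alpha_kd^k)\le C_k+\zeta\alpha_k\Delta_k$.
> Set $z^{k+1}=z^k+\alpha_kd^k$, $Q_{k+1}=\eta Q_k+1$ and $C_{k+1}=(\eta Q_kC_k+F(z^{k+1}))/Q_{k+1}$.
>
> **Sub** Optionally, replace $z^{k+1}$ by a point satisfying Condition 3.1, and reset $C_{k+1}=F(z^{k+1})$ and $Q_{k+1}=1$.

**CONDITION 3.1.** *The new point lies in $\Omega$, and the replacement increases neither $F$ nor $\xi$.*

For $R=\|\cdot\|_1$, any feasible descent method for the subspace problem of [19] qualifies, once the linear constraint $\operatorname{sgn}(x^{k+1})^\top x\le\xi^{k+1}$ is added and $\xi$ is set to $\|x\|_1$. The rule for switching between the stages is arbitrary.

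**REMARK 3.2.** Safeguarded Barzilai–Borwein steps are allowed. By the *basic method* we mean the case $\lambda_k=1/L$, $\zeta=\frac12$, $\eta=0$, with no second stage. Every unit step is then accepted, so the method iterates the fixed map $z\mapsto z^+$.

**REMARK 3.3.** The starting point matters. By (2.2), a projection step lowers $\xi$ by at most $\beta\lambda\mu$, so a radius that is too large is corrected as slowly as in Proposition 2.2. A uniform rate must come from showing that the iterates never reach that region.

## 4. Convergence analysis

### 4.1. A barrier for the radius

In this subsection $z^0\in\Omega$ is arbitrary. Put $\Lambda:=\max\{1,L\lambda_M\}$ and $a:=(1-\eta)\zeta/(3\Lambda)$. For the basic method we take $a:=\frac12$ instead.

**LEMMA 4.1.** *Algorithm* CGP *is well defined. For all $k$ we have $F(z^k)\le C_k$, $\xi^{k+1}\le\xi^k+|\delta_k|$, and*

$$C_k-C_{k+1}\ge a\big(C_k-F(z^k)-\Delta_k\big)\ge\frac a{\lambda_M}\|d^k\|_\beta^2.\tag{4.1}$$

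*Consequently, for all $y\in\Omega$ and $t\in[0,1]$,*

$$C_k-C_{k+1}\ge a\Big[\frac{\delta_k^2}{2\beta\lambda_M}+t\big(C_k-F(y)\big)-\frac{t^2\|y-z^k\|_\beta^2}{2\lambda_m}\Big].\tag{4.2}$$

*Proof.* Assume $F(z^k)\le C_k$. Smoothness and **P3** give

$$F(z^k+\alpha d^k)\le F(z^k)+\alpha(1-\alpha L\lambda_k/2)\Delta_k.$$

Hence the line search accepts every $\alpha\le1/(L\lambda_k)$, and $\alpha_k\ge1/(2\Lambda)$.

Let $G:=C_k-F(z^k+\alpha_kd^k)$. Then $G\ge\zeta\alpha_k|\Delta_k|$ and $C_k-F(z^k)\le G+\Lambda\alpha_k|\Delta_k|/2$. Therefore

$$C_k-F(z^k)-\Delta_k\le\Big(1+\frac\Lambda{2\zeta}+\frac{2\Lambda}\zeta\Big)G\le\frac{3\Lambda}\zeta G.$$

After the first stage, $C_k-C_{k+1}=G/Q_{k+1}\ge(1-\eta)G$ and $F(z^{k+1})\le C_{k+1}$. The second stage preserves the latter inequality and can only lower $C_{k+1}$ and $\xi^{k+1}$. With **P3**, this proves (4.1) and the bound on $\xi^{k+1}$.

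For the basic method, $C_k=F(z^k)$ and $C_k-C_{k+1}\ge|\Delta_k|/2$, which gives $a=\frac12$. Finally, (4.2) follows from (4.1), **P4** and $C_k-F(z^k)\ge t(C_k-F(z^k))$. □

The next assumption describes a target set $X$ at radius $\tau$. The tolerance $\varepsilon$ will be zero for exact minimization and positive for recovery from noisy data.

**ASSUMPTION 4.2.** *There are numbers $F_*\le\inf_\Omega F$, $\tau>\xi^0$, $\varepsilon\ge0$, $0<\omega\le M$ and $\rho_-,\rho_+>0$, and a nonempty compact set $X$ with $X\times\{\tau\}\subset\Omega$, with the following properties. Write $u_0:=\tau-\xi^0$.*

*(a) For $\bar x\in X$, $\bar z=(\bar x,\tau)$ and $t\in[0,1]$,*

$$\|\bar x-x^0\|\le\frac{u_0}{\rho_-},\qquad F\big(\bar z+t(z^0-\bar z)\big)-F_*\le\varepsilon+\frac M2\Big(\frac{tu_0}{\rho_-}\Big)^2.$$

*(b) For $z=(x,\xi)\in\Omega$ with $\xi\le\tau$,*

$$\frac\omega2\operatorname{dist}(x,X)^2\le F(z)-F_*+\varepsilon,\qquad\tau-\xi\le\rho_+\operatorname{dist}(x,X).$$

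No growth is assumed for $\xi>\tau$. Define $H_k:=C_k-F_*\ge0$, $u_k:=\tau-\xi^k$, and

$$\kappa:=\max\Big\{1,\frac1{\lambda_m\omega}\Big\},\qquad\beta_0:=\frac{a^2\rho_-^2}{768\,\kappa\lambda_MM},\qquad q:=1-\frac a{9\kappa(1+\rho_+^2/\beta)}.\tag{4.3}$$

We first show that the gap contracts whenever the radius is at most $\tau$.

**LEMMA 4.3.** *Suppose that Assumption 4.2 holds. If $\xi^k\le\tau$ and $H_k\ge4\varepsilon$, then $H_{k+1}\le qH_k$.*

*Proof.* Let $\bar x$ be a point of $X$ nearest to $x^k$, and let $\bar z=(\bar x,\tau)$. By (b),

$$\|x^k-\bar x\|^2\le\frac{5H_k}{2\omega},\qquad\|z^k-\bar z\|_\beta^2\le\Big(1+\frac{\rho_+^2}\beta\Big)\frac{5H_k}{2\omega}.\tag{4.4}$$

By (a) with $t=0$, we have $C_k-F(\bar z)\ge\frac34H_k$. Put $\kappa':=\kappa(1+\rho_+^2/\beta)$. Then (4.2) gives

$$H_k-H_{k+1}\ge a\big(\tfrac34t-\tfrac54\kappa't^2\big)H_k.$$

The choice $t=3/(10\kappa')$ completes the proof. □

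The following lemma is the key step. If the gap is small compared with $u_k^2$, the next step is too short to cross $\tau$. If it is large, half of it can be removed without changing the radius. The gap then falls at a rate independent of $\beta$, and for small $\beta$ the radius moves little in the meantime. Bounding a displacement by the decrease of $\sqrt{H_k}$ is the Łojasiewicz length argument, as in [3]; we apply it to the single coordinate $\xi$.

**LEMMA 4.4.** *Suppose that Assumption 4.2 holds and $\beta\le\beta_0$. If $H_j\ge4\varepsilon$ for all $j<k$, then $\xi^k\le\tau$.*

*Proof.* We may assume $k\ge1$. Let $K:=8M/\rho_-^2$, so that $\beta\le\beta_0$ reads

$$96\,\kappa\beta\lambda_MK\le a^2.\tag{4.5}$$

We prove by induction that

$$\sqrt{H_j}\le\sqrt K\,u_j,\qquad0\le j\le k.\tag{4.6}$$

By (a) with $t=1$ and $\varepsilon\le H_0/4$, we have $H_0\le Ku_0^2/12$. Now suppose that (4.6) holds for some $j<k$. Recall that $u_{j+1}\ge u_j-|\delta_j|$ and $H_{j+1}\le H_j$.

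1) Suppose $H_j\le Ku_j^2/4$. By (4.1) and (4.5),

$$\delta_j^2\le\beta\lambda_MH_j/a\le H_j/K\le u_j^2/4.$$

Hence $\sqrt K\,u_{j+1}\ge\sqrt K\,u_j/2\ge\sqrt{H_{j+1}}$.

2) Suppose $H_j>Ku_j^2/4=2Mu_j^2/\rho_-^2$. Since $H_j\le H_0\le Ku_0^2/12$, we have $0\le u_j\le u_0$. Let $\bar x\in X$ be nearest to $x^j$, let $\bar z=(\bar x,\tau)$, and put

$$y:=\bar z+\frac{u_j}{u_0}(z^0-\bar z)\in\Omega.$$

The last coordinate of $y$ is $\xi^j$, so $\|y-z^j\|_\beta$ does not involve $\beta$. From (a) and (4.4),

$$F(y)-F_*\le\varepsilon+\frac{Mu_j^2}{2\rho_-^2}\le\frac{H_j}2,\qquad\|y-z^j\|_\beta^2\le\Big(\sqrt{\frac{5H_j}{2\omega}}+\sqrt{\frac{H_j}{2M}}\Big)^2\le\frac{6H_j}\omega.$$

Taking $t=1/(12\kappa)$ in (4.2) and using (4.5), we obtain

$$H_j-H_{j+1}\ge a\Big[\frac{\delta_j^2}{2\beta\lambda_M}+\frac{H_j}{48\kappa}\Big]\ge\frac{2a|\delta_j|\sqrt{H_j}}{\sqrt{96\kappa\beta\lambda_M}}\ge2\sqrt{KH_j}\,|\delta_j|.$$

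Thus $\sqrt{H_j}-\sqrt{H_{j+1}}\ge\sqrt K|\delta_j|$. It follows that

$$\sqrt K\,u_{j+1}\ge\sqrt{H_j}-\sqrt K|\delta_j|\ge\sqrt{H_{j+1}}.\qquad\square$$

### 4.2. Linear convergence and identification

We return to $z^0=0$. Suppose that $\psi_\mu$ attains its minimum $\psi_\mu^*$, and let $\tau$ be the value of $R$ on $X^*$. If $\tau=0$, the origin is optimal and the algorithm stays there. We therefore assume $\tau>0$.

**THEOREM 4.5.** *Let $\mu\ge0$. Suppose that, for some $\omega>0$,*

$$\psi_\mu(x)-\psi_\mu^*\ge\frac\omega2\operatorname{dist}(x,X^*)^2\quad\text{whenever }R(x)\le\tau.\tag{4.7}$$

*Let $\rho_\pm>0$ satisfy $\rho_-\|\bar x\|\le\tau$ and $\operatorname{dist}(0,\partial R(\bar x))\le\rho_+$ for all $\bar x\in X^*$. Define $\beta_0$ and $q$ by (4.3) with $M=L$. If $\beta\le\beta_0$, then for all $k\ge0$,*

$$R(x^k)\le\tau,\qquad\psi_\mu(x^k)-\psi_\mu^*\le q^k\big(\psi_\mu(0)-\psi_\mu^*\big),\tag{4.8}$$

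$$\operatorname{dist}(x^k,X^*)^2\le\frac L\omega\,q^k\operatorname{dist}(0,X^*)^2.\tag{4.9}$$

*If the second stage is not used, $x^k$ converges R-linearly to a point of $X^*$.*

*Proof.* We verify Assumption 4.2 with $X=X^*$, $F_*=\psi_\mu^*$ and $\varepsilon=0$. Let $\bar z=(\bar x,\tau)$ with $\bar x\in X^*$. Since $\Omega$ is a cone, $t\mapsto F(t\bar z)$ is minimized over $t\ge0$ at $t=1$, so its derivative vanishes there. Hence

$$F((1-t)\bar z)-F_*\le\tfrac L2t^2\|\bar x\|^2.$$

This gives (a) and $H_0\le\frac L2\operatorname{dist}(0,X^*)^2$. Together with (4.7) at $x=0$, it also gives $\omega\le L$. Part (b) follows from $F(z)\ge\psi_\mu(x)$ and

$$\tau-\xi\le R(\bar x)-R(x)\le\rho_+\|x-\bar x\|.\tag{4.10}$$

Lemmas 4.4 and 4.3 now give $\xi^k\le\tau$ and $H_k\le q^kH_0$ for all $k$. This proves (4.8) and (4.9). Without the second stage, (4.1) gives $\|z^{k+1}-z^k\|_\beta^2\le\lambda_Mq^kH_0/a$, which proves the last claim. □

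For $\ell_1$-regularized least squares, (4.7) holds with a constant that depends only on $A$. The direction spaces of the faces of an $\ell_1$-ball are $\mathbb R^n$ and the spaces

$$\{x:\operatorname{supp}x\subset I,\ s^\top x_I=0\},\qquad s\in\{\pm1\}^I.$$

For $A\ne0$, let $\gamma(A)>0$ be the smallest nonzero singular value among the restrictions of $A$ to these finitely many spaces. The next lemma is a form of Hoffman's bound [12].

**LEMMA 4.6.** *Let $B$ be an $\ell_1$-ball of positive radius, let $x,\bar x\in B$, and let $Y=\{y\in B:Ay=A\bar x\}$. Then $\gamma(A)\operatorname{dist}(x,Y)\le\|A(x-\bar x)\|$.*

*Proof.* Let $y$ be the projection of $x$ onto $Y$. Since the constraints are polyhedral, $x-y=A^\top p+v$ for some $p$ and some $v$ in the normal cone $N_B(y)$. Choose such a pair with $\|p\|$ minimal.

The vector $v$ lies in the relative interior of a face of $N_B(y)$. That face spans $V^\perp$, where $V$ is the direction space of a face of $B$. Let $\Pi_V$ be the orthogonal projector onto $V$. Then $p$ is locally, and hence globally, the solution of least norm of $\Pi_VA^\top p=\Pi_V(x-y)$. It follows that $\|p\|\le\|x-y\|/\gamma(A)$. Since $v^\top(x-y)\le0$,

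$$\|x-y\|^2\le p^\top A(x-y)\le\|x-y\|\,\|A(x-\bar x)\|/\gamma(A).\qquad\square$$

**THEOREM 4.7.** *(Uniform linear convergence) Let $R=\|\cdot\|_1$ and $f(x)=\frac12\|Ax-b\|^2$, where $A\ne0$ is arbitrary. Define $\beta_0$ and $q$ by (4.3) with*

$$M=L=\|A\|^2,\qquad\omega=\gamma(A)^2,\qquad\rho_-=1,\qquad\rho_+=\sqrt n.$$

*If $\beta\le\beta_0$, then the conclusions of Theorem 4.5 hold for every $b\in\mathbb R^m$ and every $\mu\ge0$. The numbers $\beta_0$ and $q$ depend on neither $b$ nor $\mu$.*

*Proof.* Let $\bar x\in X^*$. The optimality condition at $\bar x$ gives

$$\psi_\mu(x)-\psi_\mu^*\ge\tfrac12\|A(x-\bar x)\|^2\quad\text{for all }x.$$

Hence $X^*=\{y:\|y\|_1\le\tau,\ Ay=A\bar x\}$, and Lemma 4.6 yields (4.7). The stated values of $\rho_\pm$ are valid for every $\bar x$. □

With $\beta=\beta_0$, the basic method reduces the objective gap by a factor $\epsilon$ in $O(n\kappa^2\log(1/\epsilon))$ iterations, where $\kappa=\|A\|^2/\gamma(A)^2$. This worst-case $\kappa$ can be very large, but it stays fixed as $\mu\downarrow0$.

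The time to identify the strictly inactive components is accordingly logarithmic in $1/\mu$. Let $g^*$ be the common value of $\nabla f$ on $X^*$.

**COROLLARY 4.8.** *In the setting of Theorem 4.7 there is a constant $C$, depending only on $A$ and the parameters of the algorithm, with the following property. If $\mu>0$, $\theta>0$ and $|g_i^*|\le(1-\theta)\mu$, then $x_i^{k+}=0$ for all $k\ge C\log\big(2+\|b\|/(\theta\mu)\big)$.*

*Proof.* Every solution vanishes in component $i$. With $e_k:=\operatorname{dist}(x^k,X^*)\le\sqrt{2H_k/\omega}$, this gives

$$|x_i^k-\lambda_kg_i^k|/\lambda_k\le(1-\theta)\mu+(L+1/\lambda_m)e_k.$$

By (2.2) and (4.1), the threshold satisfies $\nu_k\ge\mu-\sqrt{H_k\lambda_M/(a\beta\lambda_m^2)}$. Since $H_k\le q^k\|b\|^2/2$, the two error terms sum to at most $\theta\mu$ for the stated $k$. □

**REMARK 4.9.** No single $\beta$ works for all matrices. Take $A=(1,\ 1-\theta)$ with $0<\theta<1$, $b=1$ and $\mu=0$, so that $X^*=\{(1,0)\}$. The basic method preserves $x_1\ge x_2\ge0$ and $Ax\le1$. Hence $\xi^k\le1/(1-\theta)$.

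If $\nu>0$, then $x_1^+>0$. So each step increases $(1-\theta)x_1-x_2$ by at most $\theta\lambda\nu=\theta\delta/\beta$. Summing shows that convergence to $(1,0)$ requires $\beta\le\theta/(1-\theta)^2$.

### 4.3. Stable recovery and the Euclidean metric

We now consider the basic method for $f(x)=\frac12\|Ax-b\|^2$ with $L\ge\|A\|^2$. Let $b=Ax^\natural+w$, where $x^\natural\ne0$, and put $\tau:=R(x^\natural)$. The standard condition for stable recovery by norm minimization [8] is that, for some $\sigma>0$,

$$\|A(x-x^\natural)\|\ge\sigma\|x-x^\natural\|\quad\text{whenever }R(x)\le\tau.\tag{4.11}$$

Define

$$\kappa_\natural:=\frac L{\sigma^2},\qquad\rho_+:=\operatorname{dist}(0,\partial R(x^\natural)),\qquad\vartheta:=\|w\|+\frac{\mu\rho_+}\sigma,\qquad r^k:=Ax^k-b.$$

For the $\ell_1$-norm, $\rho_+^2$ is the number of nonzeros of $x^\natural$. For the nuclear norm it is the rank.

We say that the method *recovers $x^\natural$ to level $T$* if, for all $k$ up to and including the first index with $\|r^k\|\le T\vartheta$,

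$$\|r^k\|\le2\Big(1-\frac1{72\kappa_\natural(1+\rho_+^2/\beta)}\Big)^{k/2}\|b\|,\qquad\|x^k-x^\natural\|\le\frac{\|r^k\|+\vartheta}\sigma.\tag{4.12}$$

If there is no such index, (4.12) is required for all $k$. For $w=0$ and $\mu=0$, this means linear convergence to $x^\natural$.

**THEOREM 4.10.** *Let $R$ be any norm, and suppose that (4.11) holds. If*

$$\beta\le\frac{2^{-15}}{\kappa_\natural}\cdot\frac{R(x^\natural)^2}{\|x^\natural\|^2},$$

*then the basic method recovers $x^\natural$ to level $6$.*

*Proof.* For later use, we verify Assumption 4.2 for an arbitrary $z^0\in\Omega$ with $\xi^0<\tau$. Take $X=\{x^\natural\}$ and

$$F_*=\mu\tau-\vartheta^2,\qquad\varepsilon=2\vartheta^2,\qquad\omega=\frac{\sigma^2}4,\qquad M=2L,\qquad\rho_-=\frac{\tau-\xi^0}{\|x^\natural-x^0\|}.$$

Let $z\in\Omega$ and $r=Ax-b$. If $\xi\le\tau$, then (4.11) gives

$$\sigma\|x-x^\natural\|\le\|r\|+\|w\|.\tag{4.13}$$

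Combining this with (4.10), we get

$$\mu(\tau-\xi)\le\frac{\mu\rho_+}\sigma(\|r\|+\|w\|)\le\tfrac14\|r\|^2+\vartheta^2.$$

Hence

$$F(z)-F_*\ge\tfrac14\|r\|^2.\tag{4.14}$$

This inequality is immediate for $\xi\ge\tau$, so $F_*\le\inf_\Omega F$. Part (b) follows from (4.10), (4.13) and (4.14). Part (a) follows from

$$\tfrac12\|tA(x^0-x^\natural)-w\|^2\le Lt^2\|x^0-x^\natural\|^2+\vartheta^2.$$

In (4.3) we now have $\kappa=4\kappa_\natural$ and $\beta_0\ge2^{-15}\rho_-^2/\kappa_\natural$, and $q$ is the factor in (4.12).

Now let $z^0=0$. We may assume $\|b\|>6\vartheta$, and then $H_0\le\|b\|^2$. As long as $\|r^j\|>6\vartheta$, (4.14) gives $H_j\ge4\varepsilon$. Lemmas 4.4 and 4.3 therefore give $\xi^k\le\tau$ and $H_k\le q^k\|b\|^2$ on the required range. The bounds (4.12) follow from (4.13) and (4.14). □

Theorem 4.10 admits $\beta=1$ when $R(x^\natural)/\|x^\natural\|$ is large. This excludes signals dominated by a few entries. For the $\ell_1$-norm, incoherence removes the restriction: the method resolves the dominant entries without overshooting, until the remaining error is spread out.

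**THEOREM 4.11.** *Let $R=\|\cdot\|_1$ and $L\ge1$, and suppose that (4.11) holds. For any $\beta>0$, put*

$$P:=\max\{1,2^{15}\beta\kappa_\natural\},\qquad c:=\frac1{(4+2\beta)P}.$$

*If every entry of $A^\top A-I$ has modulus at most $c^2/2$, then the basic method recovers $x^\natural$ to level $9/c^2$.*

*Proof.* After changing the signs of columns, we may assume $x^\natural\ge0$. Let $k_*\le\infty$ be the first index with $\|r^k\|\le9\vartheta/c^2$. Lemma 4.3 does not restrict $\beta$. So, as in the preceding proof, it suffices to show that $\xi^k\le\tau$ for $k\le k_*$.

Put $p^k:=x^\natural-x^k$, and consider the property

$$0\le x^k\le x^\natural,\qquad\xi^k=\|x^k\|_1,\qquad p_i^k\ge cu_k\ \text{ for all }i\in\operatorname{supp}x^k.\tag{4.15}$$

It holds at $k=0$, and it implies $u_k=\|p^k\|_1\ge0$.

1) We claim that (4.15) passes from $k$ to $k+1$ if $k<k_*$ and $\|p^k\|_1^2<P\|p^k\|^2$. Drop the index $k$, and note that $\lambda=1/L\le1$ and $c\le\frac14$.

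The columns of $A$ have norm at most $2$. Hence $9\vartheta/c^2<\|r\|\le2u+\vartheta$, which gives $\vartheta\le c^2u/4$. Applying (4.11) along a coordinate in the support of $x^\natural$ gives $\sigma\le2$. Since $\rho_+\ge1$, it follows that $\mu\le2\vartheta\le c^2u$. Moreover,

$$-g=p+e,\qquad e:=(A^\top A-I)p+A^\top w,\qquad\|e\|_\infty\le c^2u.$$

By (4.15), the support of $x$ has at most $1/c$ elements. Also $\|p\|_\infty\ge\|p\|^2/\|p\|_1>u/P$.

We test the threshold $t:=(c+c^2)u$. For every $i$,

$$|\mathcal S(x-\lambda g,\lambda t)_i|-x_i\ge\lambda(p_i+e_i-t).$$

The left side is nonnegative off the support of $x$, and it is at least $-2\lambda c^2u$ on the support. At an index maximizing $p_i$, it is at least $\lambda u(1/P-c-2c^2)$. Summing gives

$$\|\mathcal S(x-\lambda g,\lambda t)\|_1-\xi\ge\lambda u(1/P-4c)=2\beta\lambda cu\ge\beta\lambda(t-\mu).$$

By **P2**, $\nu\ge t$ and $\xi^+=\|x^+\|_1$. Since $t\ge\mu$, we also have $u^+\le u$.

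Because $\nu\ge\|e\|_\infty$, the new components are $x_i^+=\max\{0,x_i+\lambda(p_i+e_i-\nu)\}$. If $x_i^+>0$, then

$$p_i^+=(1-\lambda)p_i+\lambda(\nu-e_i).$$

Here $\nu-e_i\ge cu$. Also $p_i\ge cu$, either by (4.15) or because $x_i=0$ forces $p_i>\nu-e_i$. Hence $p_i^+\ge cu\ge cu^+$, and in particular $x_i^+\le x_i^\natural$. This proves the claim.

2) By 1), either (4.15) holds for all $k\le k_*$, or it holds up to an index $k_1<k_*$ with $u_{k_1}^2\ge P\|p^{k_1}\|^2>0$. In the first case we are done.

In the second case, regard $z^{k_1}$ as the starting point, which is legitimate because the basic method has no memory. Assumption 4.2 then holds with $\rho_-^2\ge P$, so $\beta\le\beta_0$. Lemma 4.4 gives $\xi^k\le\tau$ for $k_1\le k\le k_*$. □

The factor $\rho_+^2/\beta$ in (4.12) is unavoidable for a fixed metric. Take $A=I$, $L=1$, $w=0$, $\mu=0$, and a signal with $s$ equal nonzeros. Then (2.2) gives $u_{k+1}=u_k/(1+\beta/s)$.

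### 4.4. An adaptive update of the radius

For $\mu=0$ this factor can be removed by letting the step in $\xi$ depend on the current point. Keep $f(x)=\frac12\|Ax-b\|^2$ and $L\ge\|A\|^2$. Suppose that there are a nonempty compact set $X\subset\{R=\tau\}$ and numbers $\vartheta\ge0$ and $0<\sigma\le\sqrt L$ such that

$$\|A\bar x-b\|\le\vartheta\ \text{ for }\bar x\in X,\qquad\sigma\operatorname{dist}(x,X)\le\|Ax-b\|+\vartheta\ \text{ whenever }R(x)\le\tau.\tag{4.16}$$

This covers (4.11). By Lemma 4.6 it also covers every feasible basis pursuit problem, with $\vartheta=0$ and $\sigma=\gamma(A)$.

Let $R^\circ$ be the dual norm. Starting from $(x,\xi)=(0,0)$, repeat the following step.

> Put $r=Ax-b$, and let $\hat x$ be the Euclidean projection of $x-g/L$ onto $\{R\le\xi\}$. Put $v=L(x-\hat x)-g$ and $\hat\nu=R^\circ(v)$.
>
> If $8L\|\hat x-x\|>\sigma\|r\|$, replace $x$ by $\hat x$ (a *projection step*). Otherwise, replace $\xi$ by $\xi+\|r\|^2/(2\hat\nu)$ (a *radius step*).

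The radius step is a damped form of the Newton step of van den Berg and Friedlander [5], and part 3) of the proof below adapts the analysis in [2]. The difference is that a local test on the step length replaces the duality gap.

**THEOREM 4.12.** *Suppose that (4.16) holds and $b\ne0$. Let $\epsilon\in(0,1)$ and $\Gamma:=\tau R^\circ(A^\top b)/\|b\|^2$. The iteration above reaches a point with $R(x)\le\tau$ and $\|r\|\le\max\{\epsilon\|b\|,8\vartheta\}$ within*

$$C\Big(\frac L{\sigma^2}\log\frac2\epsilon+\log(2+\Gamma)\Big)$$

*steps, where $C$ is an absolute constant.*

*Proof.* Consider only the steps taken before the residual bound is met.

1) A projection step gives $\|r\|^2-\|r^+\|^2\ge L\|\hat x-x\|^2$. Hence

$$\|r^+\|^2\le\Big(1-\frac{\sigma^2}{64L}\Big)\|r\|^2,\qquad\frac\sigma8\|\hat x-x\|\le2(\|r\|-\|r^+\|).\tag{4.17}$$

Radius steps leave $r$ unchanged. So there are at most $1+128(L/\sigma^2)\log(1/\epsilon)$ projection steps.

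2) Consider a radius step. Since $v$ is normal to the ball at $\hat x$, we have $v^\top\hat x=\hat\nu\xi$. Also $v^\top(\hat x-x)\le\|g\|\|\hat x-x\|\le\|r\|^2/8$. For every $y$ it follows that

$$\hat\nu\big(R(y)-\xi\big)\ge v^\top(y-\hat x)\ge\|r\|\Big(\frac78\|r\|-\|Ay-b\|-\frac\sigma8\|y-x\|\Big).\tag{4.18}$$

If $\xi\le\tau$, take $y\in X$ nearest to $x$, and use (4.16) with $\vartheta\le\|r\|/8$. This yields

$$\hat\nu(\tau-\xi)\ge\tfrac12\|r\|^2.\tag{4.19}$$

Thus $\hat\nu>0$, and by induction the radius never exceeds $\tau$.

3) Consider two successive radius steps, and mark the later one with primes. Summing (4.17) over the steps between them gives $\frac\sigma8\|x'-x\|\le2(\|r\|-\|r'\|)$. Apply (4.18) at the later step with $y=x$. Since $R(x)-\xi'\le-\|r\|^2/(2\hat\nu)$, we obtain

$$\frac{\hat\nu'}{\hat\nu}\le6t(1-t)+\frac{t^2}4,\qquad t:=\frac{\|r'\|}{\|r\|}\in(0,1].$$

Because $6t^4(1-t)+t^5/4\le\frac34$, the quantity $\hat\nu\|r\|^3$ is multiplied by at most $\frac34$ from one radius step to the next.

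The first step is a radius step, and there this quantity equals $R^\circ(A^\top b)\|b\|^3$. By (4.19), it is always at least $\epsilon^5\|b\|^5/(2\tau)$. The number of radius steps is therefore $O(\log(2/\epsilon)+\log(2+\Gamma))$. □

Suppose that $\|\cdot\|\le R\le\sqrt n\|\cdot\|$, as for the $\ell_1$-norm and the nuclear norm. If $\|b\|>8\vartheta$, then (4.16) at $x=0$ gives $\Gamma\le2\sqrt{nL}/\sigma$.

### 4.5. Gaussian matrices

Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, and put

$$D:=\mathbb E\inf_{t\ge0}\operatorname{dist}\big(Z,t\,\partial R(x^\natural)\big)^2.$$

For the $\ell_1$-norm and a signal with $s$ nonzeros, $D\le n\Psi(s/n)$, where

$$\Psi(p):=\inf_{t\ge0}\big\{p(1+t^2)+(1-p)\,\mathbb E\max\{|Z_1|-t,0\}^2\big\}.$$

The curve $m/n=\Psi(s/n)$ is the Donoho–Tanner transition, beyond which basis pursuit itself fails [1].

**COROLLARY 4.13.** *Fix $\theta\in(0,1)$. Let $x^\natural\ne0$ be deterministic, and let $A$ have independent $N(0,1/m)$ entries, where $\theta n\le m\le n$ and $m\ge(1+\theta)D$. Take $L=\max\{1,\|A\|^2\}$.*

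*There are constants $\sigma,c_1,C>0$, depending only on $\theta$, such that the following holds with probability tending to one as $n\to\infty$. For all $w$, $\mu\ge0$ and $\epsilon\in(0,1)$, an iterate with*

$$\|x-x^\natural\|\le C\big(\epsilon\|b\|+\|w\|+\mu\rho_+\big)$$

*is reached within*

1. *$Cs\log(2/\epsilon)$ steps of the basic method with $\beta=1$, if $R=\|\cdot\|_1$ and $x^\natural$ has $s$ nonzeros of arbitrary magnitudes;*
2. *$C(\rho_+/\rho_-)^2\log(2/\epsilon)$ steps of the basic method with $\beta=c_1\rho_-^2$, for any norm, where $\rho_-=R(x^\natural)/\|x^\natural\|$;*
3. *$C\log(2n/\epsilon)$ steps of the iteration of subsection 4.4, if $\mu=0$ and $\|\cdot\|\le R\le\sqrt n\|\cdot\|$.*

*If $w=0$ and $\mu=0$, the iterates converge to $x^\natural$ in each case.*

*Proof.* Gordon's inequality [10], in the form given in [17], states that with probability at least $1-e^{-t^2/2}$,

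$$\sqrt m\,\|Ah\|\ge\big(\sqrt{m-1}-\sqrt D-t\big)\|h\|$$

for all $h$ in the descent cone of $R$ at $x^\natural$. Hence (4.11) holds with $\sigma=\frac12\big(1-(1+\theta)^{-1/2}\big)$, with probability tending to one.

We use two further standard bounds [18]. First, $\sqrt m\|A\|\le\sqrt m+\sqrt n+t$ with probability at least $1-2e^{-t^2/2}$. Second, for $t\le1$, each entry of $A^\top A-I$ exceeds $t$ in modulus with probability at most $2e^{-c_2mt^2}$, where $c_2>0$ is absolute.

Thus, with probability tending to one, $\kappa_\natural$ is bounded in terms of $\theta$, and the incoherence hypothesis of Theorem 4.11 holds for $\beta=1$. The three statements follow from Theorems 4.11, 4.10 and 4.12, respectively. For the second we also use $\rho_-\le\rho_+$. □

The ratio $\rho_+/\rho_-$ is at most the dynamic range of the nonzeros for the $\ell_1$-norm, and at most the ratio of the extreme nonzero singular values for the nuclear norm. When these are bounded, part 2 is dimension-free. Underestimating $\rho_-$ slows the method but does not affect exact recovery.

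## 5. Conclusions

The reformulation (1.2) yields a method with a property that shrinkage lacks. Started at the origin with a small enough fixed step in $\xi$, gradient projection never exceeds the optimal radius. For every matrix, it then solves $\ell_1$-regularized least squares at a linear rate independent of $b$ and $\mu$, including the basis pursuit limit. For sufficiently incoherent matrices, the Euclidean metric already suffices for stable recovery.

The numerical constants are crude, and we have not tested the method experimentally. The fixed-metric bound is quadratic in $\kappa$, and we do not claim that this dependence is optimal. It remains open whether a fixed momentum term can improve it without destroying the barrier of Lemma 4.4.

## Appendix A. Proof of Lemma 2.1

*Proof.* 1) The first term of $\phi$ is continuous and nonincreasing, so $\phi$ decreases strictly to $-\infty$. Attach a multiplier $\nu\ge0$ to the constraint in (2.1). The Lagrangian is minimized at the point (2.2). Feasibility and complementarity read $\phi(\nu)\le0$ and $\nu\phi(\nu)=0$, and the stated $\nu$ satisfies both. This proves **P1**.

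2) If $\phi(t)\ge0$ with $t>0$, then $\phi(0)>0$ and the root satisfies $\nu\ge t$. The equation $\phi(\nu)=0$ says that $\xi^+=\|x^+\|_1$. This proves **P2**.

3) Let $\mathcal M$ be the objective in (2.1), so that $\mathcal M(z^+)=\Delta+\|d\|_\beta^2/(2\lambda)$. Strong convexity gives $0=\mathcal M(z)\ge\mathcal M(z^+)+\|d\|_\beta^2/(2\lambda)$, which is **P3**.

4) By convexity of $\Omega$ and $F$,

$$\mathcal M(z^+)\le\mathcal M\big(z+t(y-z)\big)\le t\big(F(y)-F(z)\big)+\frac{t^2\|y-z\|_\beta^2}{2\lambda},$$

which is **P4**. □
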